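# Uncertain linear and semidefinite programs: interior-point solutions and their confidence levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scenario approach replaces an uncertain convex constraint in $n$ variables by $N$ random instances of it. If ties among optimal solutions are broken by a convex rule fixed in advance, a sample of order $(n+\log(1/\beta))/\epsilon$ gives violation probability at most $\epsilon$ with confidence $1-\beta$, however complicated the constraint. The logarithmic barrier breaks ties differently: the point it selects depends on every sampled constraint.

We show that the guarantee does not extend to this point, and we determine the loss. For $n\ge3$ and any $m$, we construct a linear program with at most $m$ rows per scenario whose entire central path, limit included, has violation probability at least $1-O(N/(n\log 2m))$. For bounded, strictly feasible programs with $m$ linear inequalities or one $m\times m$ matrix inequality per scenario, we prove a matching upper bound. For small $\epsilon$ and $\beta$, the worst-case sample size at a prescribed barrier parameter is therefore of order $(n\log 2m+\log(1/\beta))/\epsilon$. If the parameter may depend on the sample, and the number of deterministic constraints is unrestricted, the order becomes $(n\log(m/\epsilon)+\log(1/\beta))/\epsilon$, the same as for the worst feasible point.

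## 1. Introduction

An uncertain convex program consists of a cost $c^Tx$, a convex set $\mathcal X\subset\mathbb R^n$, and closed convex constraint sets $K_\delta$ indexed by a parameter $\delta\in\Delta$ with law $P$. Given independent samples $\delta_1,\dots,\delta_N$, one solves

$$\mathrm{SCP}_N:\quad \min\ c^Tx\quad\text{subject to}\quad x\in\mathcal X\cap K_{\delta_1}\cap\dots\cap K_{\delta_N}.$$

A candidate solution is judged by its violation probability $V(x)=P\{\delta: x\notin K_\delta\}$.

### 1.1. Available guarantees

Calafiore and Campi [6, Theorems 1 and 3] proved that the optimal solution $\hat x_N$ satisfies

$$E[V(\hat x_N)]\le \frac n{N+1}.\tag{1}$$

They require that $\hat x_N$ be unique, or be selected by successively minimizing convex functions given in advance (their Rule 1). Campi and Garatti [7] found the sharp tail bound. It shows that order $(n+\log(1/\beta))/\epsilon$ samples are sufficient, and in the worst case necessary, for $V(\hat x_N)\le\epsilon$ with confidence $1-\beta$. Later work treats abstract stable, consistent or ordered decision rules [4, 5, 12]. These theories rest on the fact that adding a constraint which the decision already satisfies does not change which instances it violates.

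A second line of work certifies all feasible points at once. De Farias and Van Roy [9] use VC theory for linear programs, at the price of a factor $\log(1/\epsilon)$ and of a dependence on the form of the constraint. Pantazis, Fele and Margellos [18] give a-posteriori bounds in terms of the number of samples that shape the feasible set. It is observed in [6] that certifying all feasible points may be conservative when only the solver's output matters.

### 1.2. Interior-point solutions

The central path falls between these two theories. For a linear program it converges to the analytic center of the optimal face [19]. This is an exact optimal solution, but it moves when a satisfied constraint is added, so Rule 1 does not cover it. One might expect a point chosen to stay away from the constraints to be at least as safe as a vertex. We show that this is false.

For constraints of size $m$, and under the assumptions of Corollary 1 below, the worst-case sample sizes have the following orders.

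| Solution | Order of $\epsilon N$ | Source |
|---|---|---|
| Optimum under Rule 1 | $n+\log(1/\beta)$ | [7] |
| Central path at a prescribed parameter, or its limit | $n\log 2m+\log(1/\beta)$ | Theorems 1 and 2 |
| Worst point of the central path | $n\log(m/\epsilon)+\log(1/\beta)$ | Theorem 3 and VC theory |

Several ideas in the proofs have precedents. Deza et al. [10] bend the central path with redundant constraints. Badly generalizing empirical minimizers in stochastic convex optimization are constructed in [11], and encoding the sample in an algorithm's output is used in [20]. Coupon-collector lower bounds for the worst consistent hypothesis are standard [1]. Our upper bound draws on the stability of exp-concave minimization [16], on comparing different sample sizes as in [7], and on a reflection argument from PAC-Bayesian margin bounds [14]. To our knowledge, the last two rows of the table were not previously determined.

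Section 2 states the results. Section 3 contains the constructions, and Section 4 proves the upper bound. Section 5 treats irredundant rows, unique optima and other barriers, and Section 6 concludes.

## 2. Violation probability along the central path

Logarithms are natural unless a base is shown. As in [6], measurability is assumed. It is automatic in our examples, where $\Delta$ is finite.

**Definition 1 (Programs of size $m$).** An uncertain program belongs to the class $\mathcal U(n,m)$ if:

- $K_\delta=\{x: S(x,\delta)\succeq0\}$, where $S(x,\delta)$ is a symmetric $m\times m$ matrix, affine in $x$;
- $\mathcal X$ is compact and is described by finitely many affine matrix inequalities $S_j(x)\succeq0$, each of size at most $m$;
- some point makes all the matrices $S(x,\delta)$ and $S_j(x)$ positive definite. □

The description is part of the data. Diagonal matrices give linear programs, and systems with fewer than $m$ rows are padded with the trivial row $1\ge0$. The dependence on $\delta$ and the law $P$ are arbitrary.

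**Definition 2 (Central path).** For $0\le t<\infty$, let $x_N(t)$ be the unique minimizer, over the strictly feasible points of $\mathrm{SCP}_N$, of

$$B_t(x)=t\,c^Tx-\sum_j\log\det S_j(x)-\sum_{i=1}^N\log\det S(x,\delta_i).$$

The point $x_N(0)$ is the analytic center. We put $x_N(\infty)=\lim_{t\to\infty}x_N(t)$. □

The limit exists because the path is bounded and semialgebraic, and it is an optimal solution of $\mathrm{SCP}_N$.

**Theorem 1.** *Let $n\ge3$ and $m\ge1$. There are an integer $D\ge n\log_2(2m)/320$ and a linear program in $\mathcal U(n,m)$ with the following properties. The set $\mathcal X$ is a cube described by $2n$ rows, $\Delta=\{0,1,\dots,D\}$, and $K_0=\mathbb R^n$. Whenever $k$ of the samples are nonzero, every point $x_N(t)$, $0\le t\le\infty$, violates at least $D-k$ of the instances.*

*In particular, if $P$ is uniform on $\{1,\dots,D\}$, then for every $N$, every sample and every $t$,*

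$$V(x_N(t))\ge1-N/D.\tag{2}$$

Thus, already with three variables, no bound below one in terms of $n$ and $N$ alone holds for the optimal solution $x_N(\infty)$. The next theorem shows that the growth of $D$ is the largest possible.

**Theorem 2.** *There is an absolute constant $C$ such that, for every program in $\mathcal U(n,m)$, every $N\ge1$, every $\beta\in(0,1)$ and every $t\in[0,\infty]$ fixed before sampling, with probability at least $1-\beta$,*

$$V(x_N(t))\le C\,\frac{n\log 2m+\log(1/\beta)}N.\tag{3}$$

*For finite $t$, on the same event, the bound holds at every point within distance $1/4$ of $x_N(t)$ in the norm defined by $\nabla^2B_t(x_N(t))$.*

The requirement that $t$ be fixed cannot be dropped, even for $m=1$.

**Theorem 3.** *Let $n\ge3$ and $0<\epsilon\le1/48$. There is a linear program in $\mathcal U(n,1)$, in which $\mathcal X$ is a box described with many redundant rows, such that for every $N\le n\log(1/\epsilon)/(128\epsilon)$,*

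$$P^N\{V(x_N(t))>\epsilon\ \text{ for some finite }t\}\ge1/2.$$

Let $N_{\rm fix}$ be the least integer such that $P^N\{V(x_N(t))>\epsilon\}\le\beta$ for all $N\ge N_{\rm fix}$, all programs in $\mathcal U(n,m)$ and all $t\in[0,\infty]$. Define $N_{\rm path}$ likewise for the event that some point of the central path has $V>\epsilon$, and $N_{\rm all}$ for the event that some feasible point of $\mathrm{SCP}_N$ does.

**Corollary 1.** *For $n\ge3$, $m\ge1$, $0<\epsilon\le1/48$ and $0<\beta\le1/4$, up to absolute constant factors,*

$$N_{\rm fix}\asymp\frac{n\log 2m+\log(1/\beta)}\epsilon,\qquad N_{\rm path}\asymp N_{\rm all}\asymp\frac{n\log(m/\epsilon)+\log(1/\beta)}\epsilon.$$

*The lower bounds hold for linear programs, and the first holds even if only $t=\infty$ is considered.*

*Proof.* Theorem 2 bounds $N_{\rm fix}$ from above. For the lower bound, take the program of Theorem 1 and give each nonzero instance probability $2\epsilon/D$. Then $V(x_N(t))\ge2\epsilon(1-k/D)$, where $k$ is binomial with mean $2\epsilon N$. If $N\le D/(8\epsilon)$, Markov's inequality gives $k<D/2$ with probability at least $1/2$. If $N<\log(1/\beta)/(4\epsilon)$, then $k=0$ with probability $(1-2\epsilon)^N\ge e^{-4\epsilon N}>\beta$. In both cases the guarantee fails.

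Since $N_{\rm fix}\le N_{\rm path}\le N_{\rm all}$, this and Theorem 3 give the remaining lower bounds.

The upper bound on $N_{\rm all}$ is classical VC theory. A symmetric matrix is positive semidefinite exactly when the elementary symmetric functions of its eigenvalues are nonnegative. For $S(x,\delta)$, these are $m$ polynomials in $x$ of degree at most $m$. Any $q\ge n$ such polynomials have at most $(8emq/n)^n$ sign patterns [13]. Hence $2N\ge n$ instances admit at most $\Pi=(16em^2N/n)^n$ patterns of violation. By [3], for $N\ge8/\epsilon$, some feasible point has $V>\epsilon$ with probability at most

$$2\Pi\,2^{-\epsilon N/2}\le2(128em^2/\epsilon)^ne^{-\epsilon N/5}.$$

Here we used $N/n\le(8/\epsilon)e^{\epsilon N/(8n)}$. The bound on $N_{\rm all}$ follows. □

### 2.1. Discussion of the results

*2.1.1. Role of the description.* Under Rule 1, several constraints can be merged into one by taking their maximum, and only the resulting set matters. The barrier sees the individual rows. In our example it uses them to record which scenarios were drawn.

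*2.1.2. Size of the effect.* By (2), exponentially many rows in $N/n$ suffice to make the violation probability a constant. By (3), that many are needed. The constants are not optimized, and the results concern orders of growth.

*2.1.3. Stopping rules.* The duality gap at $x_N(t)$ is the total size of the matrices divided by $t$. Stopping at a prescribed gap is therefore covered by Theorem 2. Choosing among $J$ prescribed values of $t$ replaces $\beta$ by $\beta/J$. Theorem 3 concerns unrestricted choice, and it does not assert that a particular solver stops at a bad point.

## 3. The constructions

Throughout this section $g=\lfloor(n-1)/2\rfloor\ge n/4$. The first $2g$ coordinates are grouped into $g$ planes, and the cost is the last coordinate.

### 3.1. A planar lemma

**Lemma 1.** *For every $Q\ge1$ there are $Q$ systems of linear inequalities in $z\in\mathbb R^2$, all strictly satisfied at $(2,2)$, each with at most $2^{39Q}$ rows (one row if $Q=1$), with the following property. Take a list of at most $Q$ of the systems, possibly empty or with repetitions, and add the four rows $|z_1|,|z_2|\le4$. The analytic center then violates every system absent from the list.*

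*Proof.* For $Q=1$, use the row $z_1\ge1$. The center for the empty list is the origin, which violates it. Now let $Q\ge2$. We give each system a numerical label, arrange for the center to reveal the mean label of the list, and let each system cut off the means of the lists that omit it.

*Labels.* A nonempty list is a vector $k\in\mathbb Z_{\ge0}^Q$ with $1\le|k|\le Q$, where $|k|=\sum_jk_j$. There are at most $4^Q$ such vectors. Put $W=16^Q$, draw $s_1,\dots,s_Q$ independently and uniformly from $\{1+i/W:1\le i<W\}$, and set

$$\sigma(k)=\frac1{|k|}\sum_jk_js_j\in(1,2).$$

If $k$ and $k'$ have different supports, then $\sigma(k)-\sigma(k')$ is a nonzero linear form in the labels, so it vanishes with probability at most $1/(W-1)$. There are fewer than $W/2$ pairs. We can therefore fix labels for which different supports always give different means. Distinct means differ by at least $1/(WQ^2)\ge\gamma:=2^{-6Q}$.

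*Systems.* Put $\eta=\gamma^2/8$ and $L=16\cdot4^Q/\eta^2=2^{26Q+10}$. System $j$ contains the rows

$$z_1\ge1,\qquad z_1\le3,\qquad z_2\ge1,\qquad z_2\le3,$$

repeated $L(s_j-1)$, $L(3-s_j)$, $L(2-s_j)$ and $L(3s_j-2)$ times, respectively. These are positive integers because $W$ divides $L$. It also contains the cuts

$$\frac{z_1}\sigma+\frac{\sigma z_2}2\ge2+\eta,\qquad\sigma\in\{\sigma(k):k_j=0\}.\tag{4}$$

The number of rows is at most $6L+4^Q\le2^{39Q}$, and $(2,2)$ satisfies all of them strictly.

*Location of the center.* The center for the empty list is the origin, which violates every system. Fix a nonempty list $k$ and let $s=\sigma(k)$. Its barrier is $L|k|G+R$, where

$$G(z)=-(s-1)\log(z_1-1)-(3-s)\log(3-z_1)-(2-s)\log(z_2-1)-(3s-2)\log(3-z_2),$$

and the convex function $R$ accounts for the cuts and the four added rows. On $(1,3)^2$ we have $\nabla^2G\succeq I/2$, and $\nabla G$ vanishes at $z^s=(s,2/s)$.

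A cut occurring in the list belongs to a system $j$ with $k_j>0$, and has $\sigma=\sigma(k')$ with $k'_j=0$. Thus $\sigma\ne s$, and its slack at $z^s$ is

$$\frac s\sigma+\frac\sigma s-2-\eta=\frac{(s-\sigma)^2}{s\sigma}-\eta\ge\eta.$$

There are at most $|k|4^Q$ cuts, with normals of length at most $2$. The four added rows have slack at least $2$. So $z^s$ is strictly feasible and $\|\nabla R(z^s)\|\le3|k|4^Q/\eta$. By strong convexity, the center $z^*$ satisfies

$$\|z^*-z^s\|\le\frac{\|\nabla R(z^s)\|}{L|k|/2}\le\frac{6\cdot4^Q}{\eta L}<\frac\eta2.$$

Hence $z_1^*/s+sz_2^*/2<2+\eta$. Every system absent from the list contains the cut (4) with $\sigma=s$, and is therefore violated. □

### 3.2. Proof of Theorem 1

Let $Q=\max\{1,\lfloor(\log_2m)/39\rfloor\}$, so that $\log_2(2m)\le1+39(Q+1)\le79Q$. Take $\mathcal X=[-4,4]^n$ and place the $Q$ systems of Lemma 1 in each of the $g$ planes. This gives $D=gQ\ge n\log_2(2m)/320$ instances, each with at most $m$ rows, and they have a common strictly feasible point.

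The function $B_t$ separates over the planes and the remaining coordinates, and $t$ affects only the last coordinate. In each plane, $x_N(t)$ is therefore the analytic center of the list sampled in that plane. If this list has length $l$, at most $l$ of the plane's systems are satisfied. This follows from Lemma 1 when $l\le Q$, and is trivial otherwise. Summing over the planes proves the theorem. □

### 3.3. Proof of Theorem 3

Write $x=(z,h)$ with $z\in[-4,4]^{n-1}$ and $h\in[0,1]$. We first produce a bad feasible point, and then lead the path close to it.

*A bad feasible point.* Put $Q=\lfloor1/(3\epsilon)\rfloor$, so that $Q\ge\max\{16,1/(4\epsilon)\}$. Let $v_1,\dots,v_Q$ be equally spaced unit vectors in $\mathbb R^2$, and fix $r$ with $\cos(2\pi/Q)<r<1$. Instance $(b,j)$ is the single row $v_j^Tz^{(b)}\le r$ in plane $b$, and it has probability $p=1/(gQ)$.

The hypothesis on $N$ implies $N\le gQ(\log Q)/4$. The number $U$ of unsampled instances in a given plane thus has mean

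$$Q(1-p)^N\ge Qe^{-2pN}\ge\sqrt Q\ge4.$$

The indicators making up $U$ are negatively correlated, since $(1-2p)^N\le(1-p)^{2N}$. So $\operatorname{Var}U\le EU$, and Chebyshev's inequality gives $P^N\{U=0\}\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the planes have an unsampled instance.

On this event, set $z^{(b)}=v_j$ in each such plane, where $(b,j)$ is unsampled, and set the other coordinates to zero. This point satisfies every sampled row strictly. Its violation probability is at least $gp/2=1/(2Q)>\epsilon$.

*Steering.* Let $y_1,\dots,y_J$ enumerate the points whose component in each plane lies in $\{0,v_1,\dots,v_Q\}$ and whose remaining coordinate, if any, is zero. For an integer $L\ge2$, add to the description of the box the redundant rows

$$\pm(z_i-y_{l,i})\le9+L^lh,\qquad 1\le i\le n-1,\quad1\le l\le J,$$

repeating each row of index $l$ exactly $L^l$ times.

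The barrier of these rows decreases in $h$, so $h>1/2$ at $t=0$. Also $h\to0$ as $t\to\infty$. For each $k\le J$, the path therefore reaches the level $h=L^{-k}$ at some finite $t$. There $z$ minimizes the barrier with $h$ held fixed. After dropping constants and dividing by $L^k$, this function is

$$L^{-k}R(z)+\sum_{l=1}^JL^{l-k}\sum_{i=1}^{n-1}-\log\Big(1-\frac{(z_i-y_{l,i})^2}{(9+L^{l-k})^2}\Big),\tag{5}$$

where $R$ is the barrier of the sampled rows and of $[-4,4]^{n-1}$. The function $R$ is bounded below and does not depend on $L$.

Uniformly on the box, the term of index $l\ne k$ is $O(L^{-|l-k|})$. The term $l=k$ vanishes at $y_k$ and is at least $\|z-y_k\|^2/100$. If $y_k$ is strictly feasible, then $R(y_k)<\infty$, and comparison with the value at $y_k$ shows that the minimizer of (5) tends to $y_k$ as $L\to\infty$.

Only finitely many values of $N$, samples and indices $k$ are involved, and violating a row is an open condition. For one large $L$, therefore, whenever $y_k$ is strictly feasible, some point of the path violates every instance that $y_k$ violates. Together with the first step, this proves the theorem. □

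## 4. Technical preliminaries and proof of Theorem 2

Every sampled constraint can move $x_N(t)$, so counting support constraints gives nothing. We prove a weighted substitute for that count. It controls the violation probability of a random point drawn from the density proportional to $e^{-B_t/m}$. We then pass from the random point to the mode of the density, and it is this step that costs $n\log2m$.

### 4.1. Preliminaries

For $s>-1$, let

$$\omega(s)=s-\log(1+s)=s^2\int_0^1\frac{\tau\,d\tau}{1+\tau s}.$$

The function $\omega$ is convex, and $\omega(s)/s^2$ is decreasing. Consequently,

$$\sum_j\omega(s_j)\ge\omega(\|s\|),\qquad \omega(\lambda s)\ge\lambda^2\omega(s)\ \ (s\ge0,\ 0\le\lambda\le1),\qquad\omega(s)\le2s^2\ \ (s\ge-\tfrac34).\tag{6}$$

**Lemma 2.** *Let $M\ge2$, and let $\psi_0,\dots,\psi_M:\mathbb R^d\to(-\infty,\infty]$ be closed convex functions whose domains have a common interior point. Suppose that $\psi_0$ has bounded domain and that, for $i\ge1$, $e^{-\psi_i}$ is concave on the domain of $\psi_i$. Put*

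$$\chi_i=\psi_i+\psi_0,\qquad\Psi=\sum_{i=1}^M\chi_i,\qquad\Psi_{-i}=\sum_{j\ne i}\chi_j.$$

*Then, for every $w$ with $\Psi(w)<\infty$,*

$$\sum_{i=1}^Me^{\min\Psi_{-i}-\Psi_{-i}(w)}\ge\big(M-4(d+1)\big)\,e^{\min\Psi-\Psi(w)}.\tag{7}$$

*Proof.* Let $w^*$ minimize $\Psi$. By the sum rule for subdifferentials, there are $a_i\in\partial\psi_i(w^*)$ with $Ma_0+\sum_{i\ge1}a_i=0$. For any $w$, write $s_j=a_j^T(w-w^*)$ for $1\le j\le M$, and let $\bar s$ be their mean. Then $a_0^T(w-w^*)=-\bar s$.

Suppose that $\psi_j(w)<\infty$ for some $j\ge1$, and put $\lambda=e^{\psi_j(w^*)-\psi_j(w)}$. Concavity and the subgradient inequality at $w^*+\tau(w-w^*)$ give $1+\tau(\lambda-1)\le e^{-\tau s_j}$. Letting $\tau\downarrow0$ yields $\lambda\le1-s_j$. With the subgradient inequality for $\psi_0$, this gives

$$0<e^{\chi_j(w^*)-\chi_j(w)}\le(1-s_j)e^{\bar s}\qquad\text{whenever }\chi_j(w)<\infty.\tag{8}$$

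The vectors $s=(s_j)$ and the all-ones vector $\mathbf 1$ span a subspace of $\mathbb R^M$ of dimension at most $d+1$. Let $\ell_1,\dots,\ell_M$ be the diagonal entries of the orthogonal projector onto it. Then $\sum_i\ell_i\le d+1$, and $v_i^2\le\ell_i\|v\|^2$ for every $v$ in the subspace.

Let $\Gamma_i=\Psi_{-i}(w^*)-\min\Psi_{-i}$. We claim that

$$e^{-\Gamma_i/2}\ge1-2\ell_i.\tag{9}$$

We may assume $\ell_i<1/2$. Put $\kappa=\sqrt{\ell_i/(1-\ell_i)}<1$. Take $w$ minimizing $\Psi_{-i}$, and let $r^2=\sum_{j\ne i}s_j^2$. Then $\|s\|^2\le r^2/(1-\ell_i)$, so

$$|s_i-\bar s|\le\sqrt{\ell_i}\,\|s-\bar s\mathbf 1\|\le\sqrt{\ell_i}\,\|s\|\le\kappa r.$$

By (8) and (6),

$$\Gamma_i\le\sum_{j\ne i}\big(\log(1-s_j)+\bar s\big)=s_i-\bar s-\sum_{j\ne i}\omega(-s_j)\le\kappa r-\omega(r)\le-\kappa-\log(1-\kappa).$$

Hence $e^{-\Gamma_i}\ge(1-\kappa)e^\kappa\ge1-\kappa^2\ge(1-2\ell_i)^2$, which is (9).

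Now let $w$ be any point with $\Psi(w)<\infty$, and put $T=\sum_ie^{-\Gamma_i/2}\ge M-2(d+1)$. The left side of (7), divided by $e^{\min\Psi-\Psi(w)}$, equals

$$\sum_ie^{\chi_i(w)-\chi_i(w^*)-\Gamma_i}\ \ge\ e^{-\bar s}\sum_i\frac{e^{-\Gamma_i}}{1-s_i}\ \ge\ \frac{e^{-\bar s}}{1-\bar s}\,\frac{T^2}M\ \ge\ \frac{T^2}M\ \ge\ 2T-M.$$

The first inequality is (8), and the second is Cauchy–Schwarz. This proves (7). □

For a closed convex function $\Phi$ on $\mathbb R^n$ whose domain is bounded and has nonempty interior, define

$$H_\Phi(\theta)=\tfrac12\min_{y,z}\big[\Phi(y)+\Phi(z)-\theta^T(y-z)\big].$$

**Lemma 3.** *There are absolute constants $a,b>0$ such that*

$$a^n\le\int e^{-\Phi}\,dx\int e^{H_\Phi}\,d\theta\le b^n.$$

*Proof.* The function $A(u)=\frac12\inf\{\Phi(y)+\Phi(z):y-z=2u\}$ is even and convex, and $H_\Phi=-A^*$, where $A^*$ is its Legendre transform. The Prékopa–Leindler inequality and Colesanti's inequality [8, Theorem 1.1] give

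$$\int e^{-\Phi}\le\int e^{-A}\le2^n\int e^{-\Phi}.$$

The functional Santaló inequality and its reverse, in the form given by Klartag and Milman [15], state that $(\int e^{-A}\int e^{-A^*})^{1/n}$ lies between two positive absolute constants for every even convex $A$ with $0<\int e^{-A}<\infty$. The lemma follows. □

### 4.2. A bound in terms of local symmetry

This step does not use the matrix structure. Let $\varphi_0$ and $\varphi(\cdot,\delta)$, $\delta\in\Delta$, be closed convex functions whose domains have a common interior point. Assume that $\varphi_0$ has bounded domain, that the domain of $\varphi(\cdot,\delta)$ lies in $K_\delta$, and that $e^{-\varphi(\cdot,\delta)}$ is concave on that domain. Define

$$\Phi_M=\sum_{i=1}^M\big(\varphi(\cdot,\delta_i)+\varphi_0\big),\qquad\pi_N=\frac{e^{-\Phi_N}}{\int e^{-\Phi_N}},\qquad\rho_N(x)=\int\sqrt{\pi_N(x+u)\pi_N(x-u)}\,du.$$

The number $\rho_N(x)\in[0,1]$ measures the overlap between $\pi_N$ and its reflection in $x$.

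**Proposition 1.** *There is an absolute constant $C_0$ such that, with probability at least $1-\beta$, simultaneously for all $x$,*

$$V(x)\le\frac4N\Big(C_0n+\log\frac1{\rho_N(x)}+\log\frac1\beta\Big).$$

*Proof.* We first show that

$$E\int\pi_N(x)\,e^{NV(x)/2}\,dx\le e^{C_0n}.\tag{10}$$

Put $n_1=8n+4$. We may assume $N\ge4n_1$, since otherwise the integral is at most $e^{2n_1}$. Let

$$q_M(x)=e^{-\Phi_M(x)}\int e^{H_{\Phi_M}(M\theta)}\,d\theta.$$

By Lemma 3,

$$(a/M)^n\le\int q_M\le(b/M)^n.\tag{11}$$

For fixed $\theta$, apply Lemma 2 in dimension $d=2n$, with

$$\psi_i(y,z)=\tfrac12\big[\varphi(y,\delta_i)+\varphi(z,\delta_i)\big],\qquad\psi_0(y,z)=\tfrac12\big[\varphi_0(y)+\varphi_0(z)-\theta^T(y-z)\big].$$

For $i\ge1$, the function $e^{-\psi_i}$ is concave, being the geometric mean of two positive concave functions. Moreover $\Psi(x,x)=\Phi_M(x)$ and $\min\Psi=H_{\Phi_M}(M\theta)$. The same identities hold for $\Psi_{-i}$, with sample $i$ omitted and $M-1$ in place of $M$.

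Let $q_{M-1}^{(i)}$ denote $q_{M-1}$ computed from the samples other than $\delta_i$. Integrating (7) at $w=(x,x)$ over $\theta$ gives

$$(M-n_1)\,q_M(x)\le\sum_{i=1}^Mq_{M-1}^{(i)}(x)\,\mathbf 1\{x\in K_{\delta_i}\}.$$

Indeed, all the indicators equal one if $\Phi_M(x)<\infty$, and otherwise the left side is zero. Since $\delta_i$ is independent of $q_{M-1}^{(i)}$,

$$(M-n_1)\,Eq_M(x)\le M\,(1-V(x))\,Eq_{M-1}(x).$$

Iterate this for $M_0<M\le N$, where $M_0=\lfloor N/2\rfloor\ge N/3$. In this range $M/(M-n_1)\le e^{4n_1/N}$, so

$$Eq_N(x)\le e^{4n_1}e^{-NV(x)/2}\,Eq_{M_0}(x).$$

Since $\pi_N=q_N/\int q_N$, it follows from (11) that the left side of (10) is at most $(3b/a)^ne^{4n_1}$. This proves (10).

By Markov's inequality, $\int\pi_Ne^{NV/2}\le e^{C_0n}/\beta$ with probability at least $1-\beta$. Convexity of $K_\delta$ gives $V(x)\le V(x+u)+V(x-u)$ for all $x$ and $u$. Hence, by Cauchy–Schwarz,

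$$\rho_N(x)\,e^{NV(x)/4}\le\int\pi_Ne^{NV/2}.$$

Taking logarithms completes the proof. □

### 4.3. Proof of Theorem 2

Let $t$ be finite. Take

$$\varphi(x,\delta)=-\frac1m\log\det S(x,\delta),\qquad\varphi_0(x)=\frac1{mN}\Big(t\,c^Tx-\sum_j\log\det S_j(x)\Big),$$

each equal to $+\infty$ unless the matrices in it are positive definite. Since $\det^{1/m}$ is concave on positive definite $m\times m$ matrices, Proposition 1 applies, with $\Phi_N=B_t/m$. It suffices to prove that

$$\rho_N(x)\ge(2m)^{-4n}\tag{12}$$

for all $x$ in the stated neighborhood of $x^*=x_N(t)$.

*Normalization.* Index the deterministic and sampled matrices together by $\alpha$, and put

$$U_\alpha(u)=S_\alpha(x^*)^{-1/2}\big(S_\alpha(x^*+u)-S_\alpha(x^*)\big)S_\alpha(x^*)^{-1/2}.$$

Optimality of $x^*$ means that $t\,c^Tu=\sum_\alpha\operatorname{tr}U_\alpha(u)$. Therefore

$$F(u):=B_t(x^*+u)-B_t(x^*)=\sum_\alpha\ \sum_{\lambda\in\operatorname{spec}U_\alpha(u)}\omega(\lambda),$$

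where eigenvalues are counted with multiplicity and $\omega=+\infty$ on $(-\infty,-1]$.

List the entries of all the $U_\alpha(u)$ as linear forms $a_k^Tu$, omitting those that vanish identically. The $a_k$ span $\mathbb R^n$, because $\mathcal X$ contains no line. As $\rho_N$ is invariant under affine changes of coordinates, we may assume that $\sum_ka_ka_k^T=I$. The numbers $\mu_k=\|a_k\|^2$ are then at most $1$ and sum to $n$, and

$$u^T\nabla^2B_t(x^*)u=\sum_\alpha\|U_\alpha(u)\|_F^2=\|u\|^2.$$

For $x=x^*+u_0$ with $\|u_0\|\le1/4$, we must bound from below

$$\rho_N(x)=\frac{\int e^{-[F(u_0+u)+F(u_0-u)]/(2m)}\,du}{\int e^{-F(u)/m}\,du}.\tag{13}$$

*The denominator.* Each $U_\alpha$ has at most $m^2$ entries. By (6) and convexity of $\omega$,

$$\frac{F(u)}m\ge\frac1m\sum_\alpha\omega\big(\|U_\alpha(u)\|_F\big)\ge\frac1{m^3}\sum_k\omega(|a_k^Tu|)\ge\sum_k\omega\Big(\frac{|a_k^Tu|}{m^3}\Big)\ge\sum_k\mu_k\,\omega\Big(\frac{|v_k^Tu|}{m^3}\Big),$$

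where $v_k=a_k/\|a_k\|$. The geometric Brascamp–Lieb inequality [2] states that $\int\prod_kf(v_k^Tu)^{\mu_k}du\le(\int f)^n$ for $f\ge0$, whenever the unit vectors $v_k$ satisfy $\sum_k\mu_kv_kv_k^T=I$. Take $f(s)=e^{-\omega(|s|)}=(1+|s|)e^{-|s|}$, whose integral is $4$. After rescaling $u$, the denominator of (13) is at most $(4m^3)^n$.

*The numerator.* Let $Y=\{v:|a_k^Tv|\le2\text{ for all }k\}$, and restrict the integral to $u=v/(4m)$ with $v\in Y$. The entries of $U_\alpha(u)$ are then at most $1/(2m)$ in absolute value, so $U_\alpha(u_0\pm u)$ has operator norm at most $3/4$. By (6),

$$\tfrac12[F(u_0+u)+F(u_0-u)]\le2\|u_0\|^2+2\|u\|^2\le\tfrac18+\tfrac12\|v\|^2.$$

Šidák's inequality [21] states that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With Chebyshev's inequality, it shows that $Y$ has Gaussian measure at least $\prod_k(1-\mu_k/4)\ge e^{-n/2}$. The numerator of (13) is thus at least

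$$(4m)^{-n}e^{-1/8}(2\pi/e)^{n/2}\ge(4m)^{-n}.$$

The two estimates give (12), and hence the theorem for finite $t$.

*The limit.* The sets $K_\delta$ are closed, so $V$ is lower semicontinuous by Fatou's lemma. Let $\epsilon$ be the right side of (3). If $V(x_N(\infty))>\epsilon$, then $V(x_N(k))>\epsilon$ for all large integers $k$. Applying Fatou's lemma again,

$$P^N\{V(x_N(\infty))>\epsilon\}\le\liminf_{k\to\infty}P^N\{V(x_N(k))>\epsilon\}\le\beta.\qquad\square$$

## 5. Extensions

### 5.1. Scenarios without redundant rows

The repeated rows in Lemma 1 are only a convenience. *Theorem 1 also holds for a program in which all nontrivial rows of all scenarios define distinct facets of the robust feasible set $\mathcal X\cap\bigcap_\delta K_\delta$.*

For $Q=1$ this is already so. For $Q\ge2$, each distinct line used in Lemma 1 has a point at which the inequalities of all the other lines are strict. For the cut with parameter $\sigma$, take $(1+\eta/2)(\sigma,2/\sigma)$. For the four sides of $[1,3]^2$, take $(1,\frac52)$, $(\frac52,1)$, $(3,2)$ and $(2,3)$. At these four points the left side of (4) is at least $\sqrt{2z_1z_2}\ge\sqrt5>2+\eta$.

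At each chosen point, place a unit circle touching the line from the feasible side. Replace all copies of the line, across all systems, by distinct tangents to this circle at points close to the chosen one. Each new row is the only active row at its point of tangency, so it defines an edge.

The analytic centers depend continuously on the rows, and Lemma 1 asserts finitely many strict inequalities. The lemma therefore survives a small enough perturbation, and Theorem 1 follows as before.

### 5.2. Problems with a unique optimal solution

For finite $t$, ties are not essential. Fix $N$. In each of our examples there are finitely many sampled polytopes, so every cost vector outside a finite union of hyperplanes has a unique minimizer on each of them.

For finite $t$, the point $x_N(t)$ is continuous in $c$. The conclusion of Theorem 1 at one prescribed finite $t$ rests on finitely many strict inequalities, and so does that of Theorem 3. Both therefore persist after a small generic perturbation of $c$. In the perturbed program the exact optimum obeys (1), while the central path obeys our lower bound.

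### 5.3. Other barriers

Suppose that each $K_\delta$ has a $\nu$-self-concordant barrier $b_\delta$, with $\nu\ge1$. Suppose also that the compact set $\mathcal X$ has a self-concordant barrier $b_{\mathcal X}$, and that all these sets share an interior point. Let $x_N(t)$ minimize $B_t=t\,c^Tx+b_{\mathcal X}+\sum_ib_{\delta_i}$. *For each prescribed finite $t$, the bound (3) holds with $\log(2n\nu)$ in place of $\log2m$.*

To see this, we use two standard facts [17, Chapter 4]. First, $e^{-b_\delta/\nu}$ is concave, so Proposition 1 applies with $\Phi_N=B_t/\nu$. Second, in the Hessian norm at $x^*=x_N(t)$, the difference $B_t(x^*+u)-B_t(x^*)$ is at least $\omega(\|u\|)$, and is at most $\omega(-\|u\|)$ when $\|u\|<1$.

Let $\kappa_n$ be the volume of the unit ball in this norm. In the ratio corresponding to (13) at $x^*$, the denominator is at most

$$\int e^{-\omega(\|u\|/\nu)}\,du=\nu^n(n+1)!\,\kappa_n.$$

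Restricting to $\|u\|\le1/2$ shows that the numerator is at least $2^{-n-1}\kappa_n$. Hence $\log(1/\rho_N(x^*))=O(n\log(2n\nu))$, as required.

## 6. Conclusions

The bound (1) is independent of the complexity of the uncertain constraint, but this independence relies on how the solution is selected. For bounded, strictly feasible linear and semidefinite programs in at least three variables, breaking ties by the logarithmic barrier replaces $n$ by $n\log2m$ in the worst-case sample size. If the stopping point may depend on the sample, the central path needs, up to constants, as many samples as the whole feasible set.

Two questions remain open. We do not know whether Theorem 3 holds when $\mathcal X$ has a short description, or whether the factor $n$ inside the logarithm in Section 5.3 is needed.
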